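# A Leray–Schauder principle for multivalued nonexpansive mappings with noncompact convex values on spaces with a weakly continuous duality mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a reflexive Banach space with a weakly continuous duality mapping, for instance $\ell_p$, $1<p<\infty$. Let $T$ be a multivalued nonexpansive mapping, defined on all of $X$, with bounded, closed, convex values. We prove that $T$ has a fixed point whenever the set of its Browder approximants is bounded, and in particular whenever $T$ leaves a nonempty, bounded, closed, convex set invariant. We assume neither compactness of the values, nor an endpoint condition, nor demiclosedness. Under the same boundedness hypothesis, the fixed points satisfy each cutting inequality of the hybrid method up to an arbitrarily small error, with the fixed point depending on the cut. If $X$ is also uniformly convex, both results extend to Lipschitz pseudocontractive mappings.

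**Mathematics Subject Classification:** 47H04; 47H06; 47H09; 47H10

**Keywords:** Multivalued nonexpansive mapping; Noncompact values; Weakly continuous duality mapping; Hybrid method; Demiclosedness principle

## 1 Introduction

Arfat, Kumam, Khan, Seangwattana and Iqbal [1] study hybrid algorithms for multivalued mappings that are defined on a whole Hilbert space and have closed, bounded values. Their analysis rests on three properties that are customary in this area: a fixed point exists, each fixed point $v$ is an endpoint ($Tv=\{v\}$), and $I-T$ is demiclosed at zero. The endpoint condition places the fixed-point set inside every set $\{v:\|y-v\|\le\|u-v\|\}$ with $y\in Tu$. The hybrid method [17] projects onto sets of this form.

For a single-valued nonexpansive mapping with a bounded, closed, convex invariant set, all three properties are automatic. For a multivalued one, the last two can fail (Example 4.1). We ask whether a fixed point must still exist, and what the hybrid cuts then say about it.

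The classical existence theorems require compact values. They are due to Markin [14] in Hilbert spaces, Browder [4] in spaces with a weakly continuous duality mapping, Lami Dozo [12] under Opial's condition, and Lim [13] in uniformly convex spaces. For later developments see [5, 6, 21]. The recent theorem for all reflexive spaces [19] concerns single-valued mappings.

Compactness enters these proofs in the same way. One takes approximate fixed points $x_n$ with weak limit or asymptotic center $x$, chooses points of $Tx$ close to the $x_n$, and extracts a norm convergent subsequence. For noncompact values this argument cannot be repaired, because $x$ need not be a fixed point.

We remove compactness in Browder's class of spaces, for convex-valued mappings defined on the whole space or on a nonexpansive retract of it (Theorem 3.1 and Corollary 3.4). Our main interest is in non-Hilbert spaces such as $\ell_p$, $p\neq2$, where the cuts need not be convex and metric projections need not be nonexpansive. When the space is also uniformly convex, the theorem covers Lipschitz pseudocontractive mappings.

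The proof has two ingredients. The first is Nadler's iteration [16] with finite-dimensional controls, all chosen at once by a variational inequality. It produces an approximate fixed point that nearly lies in a prescribed cut. The second is a minimal weakly compact set that meets all cuts in a topologically stable way. We show that every point of weak-to-norm continuity of this set is fixed.

Minimal weakly compact sets go back to Kirk [11], and our stability requirement is in the spirit of Kinoshita's essential sets [10]. Pseudocontractivity, as defined below, is the relaxed one-sided Lipschitz condition of [7]. The closest predecessor of our localization result is due to Beyn and Rieger [2], who treat Euclidean spaces and a negative one-sided Lipschitz constant. Hilbert space versions are studied in [20].

Section 2 collects the tools. Section 3 contains the iteration, the main theorem and its consequences. Section 4 gives examples showing how the noncompact theory differs from the compact one.

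## 2 Preliminaries

Let $X$ be a real Banach space. We write $B_Y$ for the closed unit ball of a subspace $Y$, and $\mathcal{BC}(X)$ for the family of nonempty, bounded, closed, convex subsets of $X$. By the separation theorem, the Hausdorff metric on $\mathcal{BC}(X)$ satisfies

$$\mathcal D(A,A')=\sup_{\|f\|=1}\Big|\sup_A f-\sup_{A'}f\Big|.\tag{2.1}$$

Fix $1<p<\infty$. The duality mapping is

$$Jx=\{f\in X^*:\langle x,f\rangle=\|x\|^p,\ \|f\|=\|x\|^{p-1}\}.$$

It is odd, and $J(tx)=t^{p-1}Jx$ for $t\ge0$. We consider only spaces in which $J$ is single-valued, so that it is the Gâteaux derivative of $\|\cdot\|^p/p$.

A mapping $T:X\to\mathcal{BC}(X)$ is *$L$-Lipschitz* if $\mathcal D(Tx,Tx')\le L\|x-x'\|$, and *nonexpansive* if this holds with $L=1$. It is *pseudocontractive* if for all $x,x'\in X$ and $y\in Tx$ there is $y'\in Tx'$ with

$$\langle y-y',J(x-x')\rangle\le\|x-x'\|^p.$$

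In a reflexive space, nonexpansive mappings are pseudocontractive: take a point $y'$ of $Tx'$ nearest to $y$. We put $\operatorname{Fix}(T)=\{x:x\in Tx\}$.

For $y\in Tu$, the associated *cut* is

$$H(u,y)=\{v\in X:\langle y-u,J(v-u)\rangle\ge0\}.$$

It contains $\{v:\|y-v\|\le\|u-v\|\}$, and in a Hilbert space it is a half-space when $y\ne u$.

**Assumption 2.1**

(A1): $X$ is reflexive, and $J$ is single-valued and sequentially continuous for the weak topologies.

(A2): The mapping $T:X\to\mathcal{BC}(X)$ satisfies one of the following:

- (a) $T$ is nonexpansive;
- (b) $T$ is Lipschitz and pseudocontractive, and $X$ is uniformly convex.

In a weakly compact set, every point in the weak closure of a subset is the weak limit of a sequence from that subset [8]. Hence (A1) makes $J$ weakly continuous on every ball, and we may work with nets. We repeatedly use the following consequence. If $z_\alpha\to z$ in norm and a bounded net $(x_\alpha)$ converges weakly to $x$, then $\langle z_\alpha,Jx_\alpha\rangle\to\langle z,Jx\rangle$.

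**Lemma 2.2** ([9]) *Let $D$ be a nonempty, compact, convex subset of a finite-dimensional space $V$, and let $F:D\to V^*$ be continuous. Then some $q\in D$ satisfies $\langle q'-q,F(q)\rangle\le0$ for all $q'\in D$.*

**Lemma 2.3** ([18]) *Let $A$ be a nonempty, weakly compact subset of a Banach space. The points at which the identity $(A,\text{weak})\to(A,\text{norm})$ is continuous are weakly dense in $A$.*

We call these the *points of continuity* of $A$.

**Lemma 2.4** *Let $G:X\to\mathcal{BC}(X)$ be $k$-Lipschitz, and let $k<\kappa<1$.*

(I) *If $y\in Gx$, then $G$ has a fixed point within distance $\|y-x\|/(1-\kappa)$ of $x$.*

(II) *Let $P$ be a metric space, and let $x,x',y:P\to X$ be continuous with $y(s)\in Gx(s)$. Then there is a continuous $y':P\to X$ such that $y'(s)\in Gx'(s)$ and $\|y'(s)-y(s)\|\le\kappa\|x'(s)-x(s)\|$ for all $s\in P$.*

*Proof* Part (I) is Nadler's argument [16]. Start from $x_0=x$, $x_1=y$, and choose $x_{j+1}\in Gx_j$ with $\|x_{j+1}-x_j\|\le\kappa\|x_j-x_{j-1}\|$. The limit is the required point.

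For (II), consider the open set $O=\{s:x'(s)\ne x(s)\}$. On $O$, the mapping

$$s\mapsto\overline{\{v\in Gx'(s):\|v-y(s)\|<\kappa\|x'(s)-x(s)\|\}}$$

is lower semicontinuous and has nonempty, closed, convex values. By Michael's theorem [15], such a mapping from a metric space into a Banach space has a continuous selection $y'$. Put $y'=y$ outside $O$. The norm bound gives continuity at the points outside $O$. □

**Lemma 2.5** *Under Assumption 2.1, for each $\mu>0$ there is $\tau>0$ such that*

$$Gx=(1-\tau(1+\mu))x+\tau Tx$$

*has a Lipschitz constant smaller than one.*

*Proof* In case (a), take $\tau=1/(1+\mu)$.

In case (b), let $L>0$ be a Lipschitz constant of $T$. By uniform convexity, there is $\delta\in(0,1]$ such that $\langle v,Je\rangle\le1-\delta$ for all unit vectors $v,e$ with $L\|v-e\|>\mu/2$. Choose $\tau>0$ with $\sigma:=1-\tau(1+\mu)\ge0$ and $\tau(1+2L)\le\delta/2$.

Let $f\in X^*$ have norm one. By reflexivity, $f=Je$ for a unit vector $e$. Put $h(x)=\sup_{Tx}f$. Pseudocontractivity gives $h(x'+te)\le h(x')+t$ for $t>0$. So for $x=x'+tv$ with $\|v\|=1$, we have $h(x)-h(x')\le t+Lt\|v-e\|$. Therefore

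$$\sup_{Gx}f-\sup_{Gx'}f\le t\big(\sigma\langle v,f\rangle+\tau+\tau L\|v-e\|\big).$$

The bracket is at most $1-\tau\mu/2$ if $L\|v-e\|\le\mu/2$, and at most $1-\delta/2$ otherwise. Now apply (2.1). □

**Lemma 2.6** *Assume* (A1). *Let $Q\subset X$ be norm compact, and let $r,\eta>0$ and $N\in\mathbb N$. There is a finite-dimensional subspace $E\subset X$ with the following property. If $d_0,\dots,d_{N-1}\in rB_X$ and the functionals $Jd_j$ agree on $E$, then $\bar d=\frac1N\sum_{j<N}d_j$ satisfies*

$$|\langle z,J\bar d-Jd_0\rangle|<\eta\qquad\text{for all }z\in Q.$$

*Proof* Give $Q$ the norm topology and $rB_X$ the weak topology. Let $Z_E$ be the set of tuples $(z,d_0,\dots,d_{N-1})\in Q\times(rB_X)^N$ for which the $Jd_j$ agree on $E$ and $|\langle z,J\bar d-Jd_0\rangle|\ge\eta$. Each $Z_E$ is compact, and $Z_E\cap Z_{E'}=Z_{E+E'}$.

If no $Z_E$ were empty, some tuple would lie in all of them. For this tuple all $Jd_j$ equal $Jd_0$. Hence $\|\bar d\|\le\|d_0\|$ and $\langle\bar d,Jd_0\rangle=\|d_0\|^p$. It follows that $\|\bar d\|=\|d_0\|$ and $J\bar d=Jd_0$, a contradiction. □

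## 3 Algorithm and existence analysis

The proof of the main theorem uses the following finite iteration.

---

**Algorithm 1** Controlled Nadler iteration

**Initialization:** Take a $k$-Lipschitz mapping $G:X\to\mathcal{BC}(X)$ with $k<\kappa<1$, and a pair $y_0\in Gx_0$. Take $N\in\mathbb N$, $M>0$, a finite-dimensional subspace $E$, and controls $b_0,\dots,b_{N-1}\in MB_E$.

**Iterative steps:** For $j=0,\dots,N-1$, put $x_{j+1}=y_j-b_j$ and choose

$$y_{j+1}\in Gx_{j+1}\quad\text{with}\quad\|y_{j+1}-y_j\|\le\kappa\|x_{j+1}-x_j\|.$$

**Balance condition:** Put $d_j=x_{j+1}-x_j$ for $j<N$, and $d_N=y_N-x_N$. The run is *balanced* if

$$\langle b-b_j,\,Jd_j-Jd_{j+1}\rangle\le0\qquad\text{for all }b\in MB_E,\ j<N.\tag{3.1}$$

---

For $c_0\in X$, the set of Browder approximants [3] with anchor $c_0$ is

$$\Lambda(c_0)=\{x\in X:\ x+\mu(x-c_0)\in Tx\ \text{ for some }\mu\in(0,1]\}.$$

**Theorem 3.1** *Let Assumption 2.1 hold, and suppose that $\Lambda(c_0)$ is bounded for some $c_0\in X$. Let $A_0$ be the weak closure of $\Lambda(c_0)$. Then $T$ has a fixed point in $A_0$. Moreover, for every $u\in X$ and $y\in Tu$,*

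$$\sup\{\langle y-u,J(v-u)\rangle:\ v\in\operatorname{Fix}(T)\cap A_0\}\ge0.\tag{3.2}$$

We first show that a balanced run ends at an approximate fixed point that nearly lies in the cut of its initial pair. The residual is small in norm, although the controls are finite-dimensional.

**Lemma 3.2** *Assume* (A1). *Let $\kappa\in(0,1)$, let $Q\subset X$ be norm compact, and let $\varepsilon>0$. There are $N$, $M$ and $E$, depending only on these data, such that every balanced run of Algorithm 1 with $y_0-x_0\in Q$ satisfies*

$$\|y_N-x_N\|\le\varepsilon,\qquad\langle y_0-x_0,J(x_N-x_0)\rangle\ge-\varepsilon.$$

*Proof* Choose $r>0$ with $Q\subset(1-\kappa)rB_X$. Choose $N$, and then $\eta>0$, such that

$$2rN^{-(p-1)/p}\le\varepsilon,\qquad N^{p-1}\eta\le\varepsilon,\qquad2\eta\le(1-\kappa)\varepsilon^p.$$

Put $M=2Nr+1$, and take $E$ from Lemma 2.6.

Consider a balanced run. Write $z=y_0-x_0$, $b_N=0$ and $S=\sum_{j=0}^N\|d_j\|^p$. Since $d_j+b_j=y_j-x_j$ for $0\le j\le N$, we have

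$$d_0+b_0=z,\qquad d_{j+1}+b_{j+1}-b_j=y_{j+1}-y_j\quad(j<N).\tag{3.3}$$

Apply $Jd_0$ to the first identity and $Jd_{j+1}$ to the others, and add. This gives

$$S+\sum_{j<N}\langle b_j,Jd_j-Jd_{j+1}\rangle=\langle z,Jd_0\rangle+\sum_{j<N}\langle y_{j+1}-y_j,Jd_{j+1}\rangle.$$

The sum on the left is nonnegative, by (3.1) with $b=0$. The sum on the right is at most $\kappa\sum_{j<N}\|d_j\|\,\|d_{j+1}\|^{p-1}$, which is at most $\kappa S$ by Hölder's inequality. Therefore

$$(1-\kappa)S\le\langle z,Jd_0\rangle.\tag{3.4}$$

In particular $S\le rS^{(p-1)/p}$, so $\|d_j\|\le r$ for all $j$. By (3.3), $\|b_0\|\le2r$ and $\|b_{j+1}-b_j\|\le2r$. Thus $\|b_j\|\le2Nr<M$ for $j<N$. Every control is therefore interior to $MB_E$, and (3.1) forces all the $Jd_j$ to agree on $E$.

Lemma 2.6 now applies, with $\bar d=(x_N-x_0)/N$. Together with (3.4), it gives

$$(1-\kappa)S\le\langle z,J\bar d\rangle+\eta.\tag{3.5}$$

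Hence $\langle z,J(x_N-x_0)\rangle=N^{p-1}\langle z,J\bar d\rangle\ge-\varepsilon$.

By convexity, $\|\bar d\|^p\le S/N$. So (3.5) also yields

$$S\le r(S/N)^{(p-1)/p}+\varepsilon^p/2.$$

If $S>\varepsilon^p$, this implies $S^{1/p}\le2rN^{-(p-1)/p}\le\varepsilon$, which is absurd. Hence $\|y_N-x_N\|^p\le S\le\varepsilon^p$. □

Convexity of the values allows us to run the algorithm continuously in all its data.

**Lemma 3.3** *Let Assumption 2.1 hold. Let $P$ be a compact metric space, let $u,y,c:P\to X$ be continuous with $y(s)\in Tu(s)$, and let $\mu,\varepsilon>0$. Then there are a nonempty, compact, convex subset $\Omega$ of a finite-dimensional space $W$, and continuous mappings*

$$x,w:P\times\Omega\to X,\qquad g:P\times\Omega\to W^*,$$

*with $w\in Tx$ everywhere, that have the following property. At every $(s,\beta)$ such that $\langle\beta'-\beta,g(s,\beta)\rangle\le0$ for all $\beta'\in\Omega$, we have*

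$$\|w-x-\mu(x-c)\|\le\varepsilon,\tag{3.6}$$

$$\langle y-u-\mu(u-c),J(x-u)\rangle\ge-\varepsilon.\tag{3.7}$$

*Proof* Take $\tau$ and $G$ from Lemma 2.5, and fix $\kappa<1$ larger than the Lipschitz constant of $G$. We run Algorithm 1 for the translate $G+\tau\mu c(s)$, starting from

$$x_0=u(s),\qquad y_0=u(s)+\tau\big(y(s)-u(s)-\mu(u(s)-c(s))\big).$$

The differences $y_0-x_0$ form a compact set $Q$. Take $N,M,E$ from Lemma 3.2 with tolerance $\tau\varepsilon$, and put $W=E^N$ and $\Omega=(MB_E)^N$.

By $N$ applications of Lemma 2.4(II) to $G$, we can choose all $x_j,y_j$ as continuous functions of $s$ and $\beta=(b_0,\dots,b_{N-1})$. Define

$$x=x_N,\qquad w=x_N+\mu(x_N-c)+\tau^{-1}(y_N-x_N),\qquad g=\big((Jd_j-Jd_{j+1})|_E\big)_{j<N}.$$

These mappings are continuous. The relation $y_N\in Gx_N+\tau\mu c$ means exactly that $w\in Tx$. The condition on $g$ says that the run is balanced. Lemma 3.2 then gives (3.6) and (3.7), after division by $\tau$. □

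*Proof of Theorem 3.1* A *test* is a quadruple $(D,u,y,F)$ in which

- $D$ is a nonempty, compact, convex subset of a finite-dimensional space $V$;
- $u,y:D\to X$ are norm continuous, and $y(q)\in Tu(q)$ for all $q$;
- $F:D\times X\to V^*$ is continuous on $D\times(rB_X,\text{weak})$ for every $r>0$.

A *solution* of the test is a pair $(q,a)\in D\times X$ such that

$$\langle q'-q,F(q,a)\rangle\le0\quad\text{for all }q'\in D,\tag{3.8}$$

$$\langle y(q)-u(q),J(a-u(q))\rangle\ge0.\tag{3.9}$$

Thus $a$ must lie in a cut whose choice depends on $a$ through (3.8). Both conditions define closed subsets of $D\times(rB_X,\text{weak})$.

Call a weakly compact set $A$ *adequate* if every test has a solution with $a\in A$. Taking $D$ to be a single point shows that an adequate set meets every cut. In particular, it is nonempty.

**Step 1.** *The set $A_0$ is adequate.*

The set $A_0$ is weakly compact by reflexivity. Fix a test $(D,u,y,F)$ and $\mu\in(0,1]$. Take $\tau$ and $G$ from Lemma 2.5, and fix $\kappa<1$ larger than the Lipschitz constant of $G$. Apply Lemma 3.3 with $P=D$, $c\equiv c_0$, and $\varepsilon\le\mu$ so small that $\tau\varepsilon\le(1-\kappa)\mu$.

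Now apply Lemma 2.2 on $D\times\Omega$ to the continuous mapping

$$(q,\beta)\mapsto\big(F(q,x(q,\beta)),\,g(q,\beta)\big).$$

We obtain $(q_\mu,\beta_\mu)$ at which (3.6) and (3.7) hold. Moreover, $(q_\mu,x_\mu)$ satisfies (3.8), where $x_\mu=x(q_\mu,\beta_\mu)$.

By (3.6), the set $Gx_\mu+\tau\mu c_0$ contains a point within $\tau\varepsilon$ of $x_\mu$. By Lemma 2.4(I), the mapping $G+\tau\mu c_0$ has a fixed point within $\mu$ of $x_\mu$. This fixed point belongs to $\Lambda(c_0)$.

Hence $(x_\mu)$ is bounded, and along a subnet with $\mu\to0$ we have $q_\mu\to q$ and $x_\mu\rightharpoonup a\in A_0$. Condition (3.8) passes to the limit, and (3.7) becomes (3.9).

**Step 2.** *The set $A_0$ contains a minimal adequate set $A$.*

Consider a chain of adequate subsets of $A_0$, and fix a test. Its solutions with $a$ in the members of the chain form a chain of nonempty compact sets. These sets have a common point. So the intersection of the original chain is adequate, and Zorn's lemma applies.

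**Step 3.** *Every point of continuity $e$ of $A$ is a fixed point of $T$.*

Put $\rho(x)=d(x,Tx)$. This function is $\ell$-Lipschitz, where $\ell=1+L$ and $L$ is a Lipschitz constant of $T$. Suppose that $\rho(e)>0$. Choose a weakly open set $U\ni e$ such that

$$\|a-e\|\le\frac{\rho(e)}{4\ell}\qquad\text{for all }a\in A\cap U.\tag{3.10}$$

We show that the weakly compact set $A\setminus U$ is adequate. This contradicts the minimality of $A$.

Fix a test $(D,u,y,F)$. Let $\mu\in(0,1]$, let $Y\subset X$ be a finite-dimensional subspace, and put $K=\mu^{-1/2}B_Y$. Apply Lemma 3.3 to $u(q)$ and $y(q)$, with

$$P=D\times K,\qquad c(q,v)=e+v,\qquad\varepsilon=\mu^2.$$

The resulting mappings $x,w,g$ define a new test $(D\times K\times\Omega,\,x,\,w,\,\widetilde F)$, where

$$\widetilde F\big((q,v,\beta),a\big)=\Big(F(q,a),\ J\big(a-x(q,v,\beta)\big)\big|_Y,\ g(q,v,\beta)\Big).$$

Since $A$ is adequate, the new test has a solution $((q,v,\beta),a)$ with $a\in A$. Below, $x$ and $w$ denote the values at this solution.

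The first component of the variational inequality shows that $(q,a)$ satisfies (3.8) for the original test. The third component gives (3.6) and (3.7). The second says that $v$ maximizes $J(a-x)$ over $K$, that is,

$$\langle v,J(a-x)\rangle=\mu^{-1/2}\big\|J(a-x)|_Y\big\|.\tag{3.11}$$

Condition (3.9) for the new test reads $\langle w-x,J(a-x)\rangle\ge0$. Combining it with (3.6) and dividing by $\mu$, we get

$$0\le\langle x-e-v,J(a-x)\rangle+\mu\|a-x\|^{p-1}.$$

Substitute $x-e=(a-e)-(a-x)$ and use (3.11). This gives

$$\|a-x\|^p+\mu^{-1/2}\big\|J(a-x)|_Y\big\|\le\big(\|a-e\|+\mu\big)\|a-x\|^{p-1}.$$

With $R=1+\operatorname{diam}A$, it follows that

$$\|a-x\|\le\|a-e\|+\mu\le R,\qquad\big\|J(a-x)|_Y\big\|\le\mu^{1/2}R^p.\tag{3.12}$$

The first estimate in (3.12) keeps $a$ out of $U$. Indeed, it gives $\|x-e\|\le2\|a-e\|+\mu\le2R$. Hence, by (3.6),

$$\rho(x)\le\|w-x\|\le2R\mu+\mu^{1/2}+\mu^2.$$

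If $a\in U$, then (3.10) also gives

$$\rho(x)\ge\rho(e)-\ell\|x-e\|\ge\tfrac12\rho(e)-\ell\mu.$$

These two bounds are incompatible for $\mu\le\mu_0$, where $\mu_0>0$ does not depend on $Y$. Thus $a\in A\setminus U$ for $\mu\le\mu_0$.

The second estimate in (3.12) transfers the cut inequality from $x$ to $a$. Regard $(q,a,x)$ as a bounded net indexed by $(\mu,Y)$, with $\mu$ decreasing to zero and $Y$ increasing. Along a subnet,

$$q\to q^*,\qquad a\rightharpoonup a^*\in A\setminus U,\qquad x\rightharpoonup x^*.$$

By (3.12), $J(a-x)\rightharpoonup0$. So $J(a^*-x^*)=0$ by (A1), and hence $x^*=a^*$.

The pair $(q^*,a^*)$ satisfies (3.8), because that condition is closed. Furthermore, (3.7) reads

$$\big\langle y(q)-u(q)-\mu(u(q)-e-v),\,J(x-u(q))\big\rangle\ge-\mu^2.$$

Since $\mu\|v\|\le\mu^{1/2}\to0$, its limit is (3.9) for $(q^*,a^*)$. The original test therefore has a solution with $a^*\in A\setminus U$, which is the required contradiction. Thus $\rho(e)=0$, and $e\in Te$ because $Te$ is closed.

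**Step 4.** *Conclusion.*

By Lemma 2.3 and Step 3, $\operatorname{Fix}(T)\cap A$ is nonempty and weakly dense in $A$. Let $y\in Tu$. The function $v\mapsto\langle y-u,J(v-u)\rangle$ is weakly continuous on $A$. It is nonnegative somewhere on $A$, because $A$ meets $H(u,y)$. This proves (3.2). □

Recall that $T$ is *weakly inward* on a convex set $C$ if, for every $x\in C$, the set $Tx$ lies in the closure of $\{x+t(c-x):c\in C,\ t\ge0\}$. This holds in particular if $Tx\subset C$ for all $x\in C$.

**Corollary 3.4** *Let $X$ satisfy* (A1), *and let $C\subset X$ be nonempty, bounded, closed and convex.*

(I) *If $T:X\to\mathcal{BC}(X)$ satisfies* (A2) *and is weakly inward on $C$, then $T$ has a fixed point in $C$.*

(II) *If $C$ is a nonexpansive retract of $X$, then every nonexpansive, weakly inward mapping $C\to\mathcal{BC}(X)$ has a fixed point.*

*Proof* (I) Fix $c_0\in C$. By Theorem 3.1, it suffices to show that $\Lambda(c_0)\subset C$.

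Let $y=x+\mu(x-c_0)\in Tx$ with $\mu>0$. Let $x'$ be a point of $C$ nearest to $x$, and put $f=J(x-x')$. Then $\langle c-x',f\rangle\le0$ for all $c\in C$. By weak inwardness, $\langle y'-x',f\rangle\le0$ for all $y'\in Tx'$. Choosing $y'$ by pseudocontractivity, we obtain

$$\|x-x'\|^p\ge\langle y-y',f\rangle\ge\langle y-x',f\rangle=(1+\mu)\|x-x'\|^p+\mu\langle x'-c_0,f\rangle.$$

The last term is nonnegative, so $x=x'\in C$.

(II) Compose the mapping with the retraction and apply (I). □

When the fixed point is unique, the endpoint condition becomes a conclusion.

**Corollary 3.5** *Under the hypotheses of Theorem 3.1, suppose that $\operatorname{Fix}(T)=\{v\}$. Then $v$ lies in every cut, and $Tv=\{v\}$.*

*Proof* The first assertion is (3.2). Let $y\in Tv$ and $u_t=v+t(y-v)$. Choose $y_t\in Tu_t$ with $y_t\to y$ as $t\downarrow0$. Since $v\in H(u_t,y_t)$, we have $\langle y_t-u_t,J(v-y)\rangle\ge0$. In the limit, $-\|y-v\|^p\ge0$. □

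Theorem 3.1 also yields a surjectivity theorem of Minty–Browder type with noncompact values.

**Theorem 3.6** *Let $X$ be uniformly convex and satisfy* (A1). *Let $\Theta:X\to\mathcal{BC}(X)$ be Lipschitz. Suppose that for all $x,x'\in X$ and $v\in\Theta x$ there is $v'\in\Theta x'$ with $\langle v-v',J(x-x')\rangle\ge0$. If $d(0,\Theta x)\to\infty$ as $\|x\|\to\infty$, then the inclusion $b\in\Theta x$ has a solution for every $b\in X$.*

*Proof* The mapping $Tx=x-\Theta x+b$ is Lipschitz and pseudocontractive, and its fixed points are the solutions of the inclusion. Put $m=\sup\{\|v\|:v\in\Theta0\}$.

If $x\in\Lambda(0)$, then $b-\mu x\in\Theta x$ for some $\mu>0$. So $\langle b-\mu x-v',Jx\rangle\ge0$ for some $v'\in\Theta0$, which gives $\mu\|x\|\le\|b\|+m$. Hence $d(0,\Theta x)\le2\|b\|+m$. Thus $\Lambda(0)$ is bounded, and Theorem 3.1 applies. □

*Remark 3.7* Condition (A1) holds in Hilbert spaces and in $\ell_p$, $1<p<\infty$, and it passes to closed subspaces. It also holds in the Bergman spaces $A^p$, $1<p<\infty$, regarded as real spaces. There, a weakly convergent sequence $f_n\rightharpoonup f$ converges pointwise. The bounded sequence $|f_n|^{p-2}f_n$ therefore converges weakly to $|f|^{p-2}f$ in $L^{p/(p-1)}$.

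## 4 Examples and results

Let $X=\ell_p$, $1<p<\infty$, with unit vectors $e_n$. Write $x=(x_1,x')$, where $x'$ collects the coordinates after the first.

**Example 4.1** (Demiclosedness and the endpoint condition fail.) Define

$$Tx=\big\{(\min\{1,\|x'\|\},\,y'):\ \|y'\|\le1\big\}.$$

The values are translates of one closed convex set, and $\mathcal D(Tx,T\tilde x)\le\|x'-\tilde x'\|$. The range is bounded, so Corollary 3.4(I) applies with $C=2B_X$. Here

$$\operatorname{Fix}(T)=\{(\|x'\|,x'):\ \|x'\|\le1\}.$$

No fixed point is an endpoint. The points $e_1+e_n$, $n\ge2$, are fixed. Their weak limit and asymptotic center is $e_1$, which is not fixed. So the point produced by the classical proofs need not be a fixed point.

We also have $e_2\in T0$ and $H(0,e_2)=\{v:v_2\ge0\}$. This cut excludes the fixed point $e_1-e_2$. Hence the supremum in (3.2) cannot be replaced by an infimum.

**Example 4.2** (A bounded family of approximants is not enough.) For compact-valued nonexpansive mappings on $\ell_p$, one bounded approximate fixed point sequence forces a fixed point, by demiclosedness [12]. This is false for the mappings of Theorem 3.1.

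Put

$$\sigma(x')=\inf_{n\ge2}\Big(\|x'-e_n\|+\frac1n\Big),\qquad\psi(x)=\big(|x_1|^p+\sigma(x')^p\big)^{1/p}.$$

Both functions are $1$-Lipschitz, and $\sigma(e_n)=1/n$. Moreover, $\sigma>0$ everywhere, because $(e_n)$ has no convergent subsequence. The mapping

$$Tx=\{(\psi(x),y'):\ \|y'\|\le2\}$$

is nonexpansive and has bounded, closed, convex values. It has no fixed point, since $\psi(x)>x_1$.

Now let $\mu\in(0,1]$ and $t=n^{-1}((1+\mu)^p-1)^{-1/p}$, with $n\ge2$ so large that $t\le1$. The point $x_\mu=te_1+e_n$ satisfies

$$(1+\mu)x_\mu\in Tx_\mu,\qquad\|x_\mu\|\le2,\qquad d(x_\mu,Tx_\mu)\le2\mu.$$

Thus the boundedness hypothesis of Theorem 3.1 cannot be weakened to the existence of a bounded selection of Browder approximants.

## 5 Conclusions

In a reflexive space with a weakly continuous duality mapping, an everywhere defined nonexpansive mapping with bounded, closed, convex values either has a fixed point or has an unbounded set of Browder approximants. When that set is bounded, the hybrid cuts need not contain the fixed-point set, but they meet it approximately in the sense of (3.2).

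The argument has definite limits. The iterates of Algorithm 1 may leave an invariant set, so we do not cover mappings defined only on an arbitrary closed convex subset of $\ell_p$, $p\ne2$. We do not cover $L^p[0,1]$, $p\neq2$, where (A1) fails. Convexity of the values is used in Lemma 2.4(II), and we claim nothing without it. Finally, the proof uses Zorn's lemma and does not provide an iteration that converges to the fixed point.

## References

1. Arfat, Y., Kumam, P., Khan, M.A.A., Seangwattana, T., Iqbal, Z.: Some variants of the hybrid extragradient algorithm in Hilbert spaces. J. Inequal. Appl. (2024)
2. Beyn, W.-J., Rieger, J.: An iterative method for solving relaxed one-sided Lipschitz algebraic inclusions. J. Optim. Theory Appl. **164**, 154–172 (2015)
3. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
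4. Browder, F.E.: Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces. Proc. Sympos. Pure Math., vol. 18, part 2. Am. Math. Soc., Providence (1976)
5. Domínguez Benavides, T., Gavira, B.: Does Kirk's theorem hold for multivalued nonexpansive mappings? Fixed Point Theory Appl. **2010**, Article ID 546761 (2010)
6. Domínguez Benavides, T., Lorenzo Ramírez, P.: Fixed-point theorems for multivalued non-expansive mappings without uniform convexity. Abstr. Appl. Anal. **2003**(6), 375–386 (2003)
7. Donchev, T., Farkhi, E.: Stability and Euler approximation of one-sided Lipschitz differential inclusions. SIAM J. Control Optim. **36**, 780–796 (1998)
8. Fabian, M., Habala, P., Hájek, P., Montesinos, V., Zizler, V.: Banach Space Theory. Springer, New York (2011)
9. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
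10. Kinoshita, S.: On essential components of the set of fixed points. Osaka Math. J. **4**, 19–22 (1952)
11. Kirk, W.A.: A fixed point theorem for mappings which do not increase distances. Am. Math. Mon. **72**, 1004–1006 (1965)
12. Lami Dozo, E.: Multivalued nonexpansive mappings and Opial's condition. Proc. Am. Math. Soc. **38**, 286–292 (1973)
13. Lim, T.-C.: A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space. Bull. Am. Math. Soc. **80**, 1123–1126 (1974)
14. Markin, J.T.: A fixed point theorem for set valued mappings. Bull. Am. Math. Soc. **74**, 639–640 (1968)
15. Michael, E.: Continuous selections. I. Ann. Math. **63**, 361–382 (1956)
16. Nadler, S.B.: Multi-valued contraction mappings. Pac. J. Math. **30**, 475–488 (1969)
17. Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372–379 (2003)
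18. Namioka, I.: Separate continuity and joint continuity. Pac. J. Math. **51**, 515–531 (1974)
19. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
20. Rieger, J., Weth, T.: On solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces. SIAM J. Optim. **26**, 227–246 (2016)
21. Xu, H.-K.: Metric fixed point theory for multivalued mappings. Diss. Math. **389**, 1–39 (2000)
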